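# TGCR on nearly symmetric problems: a sharp threshold for the loss of acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated generalized conjugate residual method TGCR($m$), or Orthomin($m$), and its nonlinear extension nlTGCR($m$) are meant to exploit near symmetry with few stored vectors. This paper shows that their ability to do so depends on the requested accuracy. Let $\kappa$ be the condition number, $\tau$ the relative tolerance, and $\varepsilon\le1$ a measure of asymmetry which, for convection–diffusion operators, is a mesh-independent Péclet number. For large $\kappa$, the worst-case iteration count of TGCR(1) has order $\sqrt\kappa\log(1/\tau)$ when $\varepsilon\log(1/\tau)$ is below an absolute constant, and order $\kappa\log(1/\tau)$ when it is above another. In the second regime, every window $m\le c\sqrt{\varepsilon\kappa}$ needs at least order $(\kappa/m)\log(1/\tau)$ iterations. A restarted variant with one stored pair has the optimal Krylov complexity for all tolerances, and retains it globally on a class of semilinear equations.

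**Key words.** Truncated GCR, Orthomin, conjugate residuals, short recurrences, nonlinear acceleration, convection–diffusion

**AMS subject classifications.** 65F10, 65H10, 65Y20

## 1. Introduction

Consider the problem of finding $x\in\mathbb R^n$ such that
$$f(x)=0, \tag{1.1}$$
where $f$ is continuously differentiable with Jacobian $J(x)$. He, Tang, Zhao, Saad, and Xi [13] introduced nlTGCR($m$) for (1.1). One of their aims was to use symmetry, or near symmetry, of $J$ to obtain fast convergence with a very small window $m$. In their experiments the window is immaterial for a symmetric Bratu problem, but matters greatly once a convection term is added.

Exact symmetry is well understood in the linear case. With a symmetric positive definite matrix, TGCR(1) is Stiefel's conjugate residual method and needs $O(\sqrt\kappa\log(1/\tau))$ steps. Near symmetry raises three questions. Does this accelerated rate survive a small skew part? If it is lost, does a larger window restore it? If not, can it be restored without more storage?

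The Faber–Manteuffel theorem [9] excludes exact short recurrences for almost all nonsymmetric matrices, but says nothing about the rate of a truncated one. The standard bounds for Orthomin [24] are one-step estimates [8, 23]. They give $O(\kappa\log(1/\tau))$ steps however small the skew part is. Greenbaum [12, p. 34] notes the absence of stronger a priori bounds, and Drăgănescu and Spînu [6] give examples in which a larger window brings no gain. Backward error analyses of the Lanczos process [2, 11] preserve the accelerated rate for perturbations much smaller than the smallest eigenvalue. A convection term is larger than that eigenvalue by a factor of order $\sqrt\kappa$. Conjugate gradients can be slowed by a wrong first direction [4] or by variable preconditioning [15]. Here the matrix is fixed, the arithmetic is exact, and the start is standard.

For nonlinear problems, the convergence theorem of [13] assumes a sufficient reduction of the model residual at each step; see [26] for later developments. Local results are available for restarted Anderson mixing [25] and for momentum methods with complex spectra [1]. Global acceleration is known when the gradient part of $f$ and the remainder can be evaluated separately [16].

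The primary contribution of this paper is to answer the three questions. Acceleration survives down to a tolerance $e^{-c/\varepsilon}$ (Theorem 4.1). Below a tolerance $e^{-C/\varepsilon}$ it can be lost entirely, for every fixed window (Theorem 4.2). Neither threshold depends on $\kappa$. Restarts triggered by residual reduction restore the optimal rate, also for nonlinear problems (Theorem 4.6).

## 2. Background: truncated GCR and near symmetry

**Notation.** We write $\|x\|_A^2=\langle x,Ax\rangle$, also for nonsymmetric $A$. For a tolerance $0<\tau\le1/2$ we set $t=\log(1/\tau)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1. The linear algorithm

Let $A+A^T$ be positive definite. From an initial residual $r_0$, TGCR($m$) computes
$$p_j=r_j-\sum_{i=\max(0,j-m)}^{j-1}\frac{\langle Ar_j,Ap_i\rangle}{\|Ap_i\|^2}\,p_i,\qquad r_{j+1}=r_j-\frac{\langle r_j,Ap_j\rangle}{\|Ap_j\|^2}\,Ap_j .$$
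For affine $f$, nlTGCR($m$) reduces to this iteration. The following relations are standard [8]:
$$r_{j+1}\perp Ap_j,\qquad r_{j+1}\perp Ar_j,\qquad \langle r_j,Ap_j\rangle=\|r_j\|_A^2,\qquad \|Ap_j\|\le\|Ar_j\|. \tag{2.1}$$
The algorithm sees only a band of the Gram matrix of its residuals.

**Lemma 2.1.** *Let $r_0,\dots,r_k$ have strictly decreasing norms. Put $d_j=r_j-r_{j+1}$ and $d_{-1}=0$. Suppose that*

1. *for $j<k$, $Ar_j$ is a nonzero multiple of $d_j$ plus a multiple of $d_{j-1}$;*
2. *$\langle r_i,r_j\rangle=\|r_j\|^2$ for $0\le j-i\le m+1$.*

*Then $r_0,\dots,r_k$ are the residuals of TGCR($m$).*

*Proof.* By the second condition, $r_{j+1}\perp d_i$ for $j-m\le i\le j$, and hence $d_j\perp d_i$ for $j-m\le i<j$. By induction and the first condition, $Ap_j$ is a nonzero multiple of $d_j$. Since $r_j=r_{j+1}+d_j$ is an orthogonal decomposition, the next residual is $r_{j+1}$. ∎

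### 2.2. The issue of near symmetry

Let $\mathcal A(\mu,L,\varepsilon)$ be the class of real square matrices, of any size, such that for all $x$,
$$\mu\|x\|^2\le\|x\|_A^2\le L\|x\|^2,\qquad \|(A-A^T)x\|\le\varepsilon\sqrt\mu\,\|x\|_A . \tag{2.2}$$
Here $\mu>0$, and we put $\kappa=L/\mu$. For the centered difference discretization of $-\Delta-\alpha\partial_x$ with Dirichlet conditions, the squared norm of the centered difference is at most the discrete Dirichlet energy. Thus (2.2) holds with $\varepsilon=2|\alpha|/\sqrt\mu$, which stays bounded under mesh refinement.

If $\varepsilon\le1$, then $\|Ax\|\le\frac32\sqrt L\,\|x\|_A$. By (2.1), for every $m$,
$$\|r_j\|^2-\|r_{j+1}\|^2\ge\frac{4}{9L}\|r_j\|_A^2\ge\frac{4}{9\kappa}\|r_j\|^2 . \tag{2.3}$$
This is the one-step bound of [8]. Full GCR does much better, as one sees by enclosing the field of values in an ellipse [7, 18]. The same classical tool gives a lower bound for all Krylov methods.

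**Proposition 2.2.** *Let $\kappa\ge2$ and $0\le\varepsilon\le\sqrt\kappa$. For every $k$ there are $A\in\mathcal A(\mu,L,\varepsilon)$ and a unit vector $r_0$ such that*
$$\|p(A)r_0\|\ge\exp\Big(-\frac{Ck}{(1+\varepsilon)\sqrt\kappa}\Big)$$
*for all real polynomials $p$ of degree at most $k$ with $p(0)=1$.*

*Proof.* Take the ellipse with center $(L+\mu)/2$, real semiaxis $a=(L-\mu)/2$, and imaginary semiaxis $b=\varepsilon\sqrt{\mu L}/4$. Its points satisfy $4(\operatorname{Im}z)^2\le\varepsilon^2\mu\operatorname{Re}z$, so real normal matrices with spectrum on it satisfy (2.2). By the Bernstein–Walsh inequality, $\max|p|\ge\varrho^{-k}$ on the ellipse, where
$$\varrho=\frac{(L+\mu)/2+\sqrt{\mu L+b^2}}{a+b}\le1+\frac{C}{(1+\varepsilon)\sqrt\kappa}.$$
The minimax and Carathéodory theorems give one finitely supported probability measure for which $\int|p|^2\ge\varrho^{-2k}$ for all such $p$. Symmetrize it under conjugation and take it as the spectral measure of $(A,r_0)$. ∎

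## 3. A restarted variant of nlTGCR

The results below show that the effect of asymmetry on TGCR(1) stays small as long as the residual has fallen by a bounded factor. This suggests discarding the stored pair whenever the residual has been halved. Algorithm 1 applies this rule to the linearized update version of nlTGCR(1).

---

**Algorithm 1.** nlTGCR(1) with restarts on residual reduction

1. **Input:** $f$, $x_0$, and a shift $\lambda\ge0$. Set $d:=0$ and $j:=0$.
2. Set $r_j:=-f(x_j)$ and $A_j:=J(x_j)+\lambda I$. Stop if $\|r_j\|\le\tau\|r_0\|$.
3. Compute $\rho:=r_j-A_jd$ and $v:=f(x_j+d)-f(x_j)$.
4. If $64\|\rho\|^2\le\langle v,v+\lambda d\rangle$, set $x_{j+1}:=x_j+d$ and $j:=j+1$, and go to Line 2.
5. Starting from $d$ with an empty window, apply TGCR(1) to $A_jd=r_j$ until the residual norm is at most $\|\rho\|/2$. Go to Line 3.

---

The algorithm uses function values and Jacobian–vector products, and stores a fixed number of vectors. The shift reduces the effective asymmetry and can be zero when $\varepsilon$ is small. Shifts and relative acceptance tests are borrowed from pseudo-transient continuation and inexact proximal methods [14, 22]. Keeping $d$ between outer steps is a warm start in the spirit of [17].

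## 4. Theoretical results

### 4.1. Persistence of acceleration

**Theorem 4.1.** *Let $A\in\mathcal A(\mu,L,\varepsilon)$ and $\varepsilon(1+t)\le1/100$. Then TGCR(1) reaches $\|r_k\|\le\tau\|r_0\|$ in at most $7\sqrt\kappa\,(1+t)$ steps.*

The proof follows one scalar that vanishes identically in the symmetric case. It does not use global orthogonality.

*Proof.* Let $k$ be the first index with $\|r_k\|\le\tau\|r_0\|$. For $j<k$ put
$$a_j=\|r_j\|_A^2,\qquad s_j=p_j/a_j,\qquad D_j=\|r_j\|^2-\|r_{j+1}\|^2 .$$
By (2.1), $r_j-r_{j+1}=D_jAs_j$, and this vector has squared norm $D_j$. The direction recurrence becomes
$$s_j=\frac{r_j}{a_j}+(1-\xi_j)s_{j-1},\qquad \xi_j=\frac{\langle r_{j-1},Ar_j\rangle}{a_j}=\frac{\langle r_{j-1}-r_j,(A-A^T)r_j\rangle}{a_j}.$$
Define
$$q_j=\frac{\|r_j\|^2}{\|r_{j-1}\|^2},\quad \delta_j=1-q_j,\quad y_j=\frac{\mu\|r_j\|^2}{a_j},\quad Y_j=\mu\|r_j\|^2\|s_j\|_A^2,\quad Z_j=\mu\langle s_j,r_j\rangle .$$
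Then $y_j\le1$, $|Z_j|\le\sqrt{Y_j}$, and $Y_0=Z_0=y_0$. Also $\sum_{j=1}^{k-1}\delta_j\le2t$, and (2.2) gives
$$|\xi_j|\sqrt{q_j}\le\varepsilon\sqrt{y_j\delta_j}\le\tfrac{\varepsilon}{2}(y_j+\delta_j).$$
Since $r_j\perp As_{j-1}$, expanding the recurrence yields
$$Y_j=y_j+(1-\xi_j)^2q_jY_{j-1}+(1-\xi_j)c_jy_j,\qquad Z_j=y_j+(1-\xi_j)z_j,$$
where
$$c_j=\langle r_j,(A^T-A)s_{j-1}\rangle,\qquad z_j=\mu\langle s_{j-1},r_j\rangle=Z_{j-1}-\delta_jY_{j-1}.$$
These satisfy $|c_j|\le\varepsilon\sqrt{q_jY_{j-1}}$ and $|z_j|\le\sqrt{q_jY_{j-1}}$. Set $I_j=Y_j-Z_j$. Whenever $Y_{j-1}\le4$, it follows that
$$|Y_j-q_jY_{j-1}-y_j|\le\varepsilon(10y_j+6\delta_j),\qquad |I_j-I_{j-1}|\le\varepsilon(11y_j+7\delta_j). \tag{4.1}$$

We show by induction that $Y_j\le4$ for all $j<k$. Suppose this holds for all indices below $j$. Summing the first inequality in (4.1) gives
$$(1-10\varepsilon)\sum_{i<j}y_i\le4+2t(4+6\varepsilon),\qquad\text{so}\qquad\sum_{i<j}y_i\le5+10t. \tag{4.2}$$
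The second inequality then gives $I_j\le\varepsilon(66+124t)\le2$. Hence $Y_j\le2+\sqrt{Y_j}$, that is, $Y_j\le4$.

Thus (4.2) holds with $j=k$. By (2.3), $y_j\delta_{j+1}=\mu D_j/a_j\ge4/(9\kappa)$. Therefore
$$\frac{2k}{3\sqrt\kappa}\le\sum_{j<k}\sqrt{y_j\delta_{j+1}}\le\sqrt{(5+10t)(1+2t)},$$
which implies the result. ∎

### 4.2. Loss of acceleration for every window

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $m\ge1$, and $\kappa\ge Cm^2/\varepsilon$. For every $k$ there are $A\in\mathcal A(\mu,\kappa\mu,\varepsilon)$ and $r_0\ne0$ for which TGCR($m$) satisfies*
$$\|r_j\|\ge\exp\Big(-\frac C\varepsilon-\frac{Cmj}{\kappa}\Big)\|r_0\|,\qquad 0\le j\le k. \tag{4.3}$$

Greenbaum [11] explains a perturbed recurrence by an exact one for a different symmetric matrix. The proof here goes in the opposite direction. We start from a symmetric model that converges slowly because it has spectrum far below $\mu$. We remove that spectrum and change the inner product so that the band seen by the algorithm is exactly unchanged. The price is a small skew part.

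**The symmetric model.** Let $h,\eta>0$ satisfy $m^2h^2\le\eta\le\eta_0$, and put $\sigma=Kmh$. The absolute constant $K$ is chosen large, and then $\eta_0$ is chosen small. In particular, $\sigma\le1$. For $k\in\mathbb Z$ write $\bar k=-1-k$, and define
$$g_k=\frac1{8h}\,\frac{1+s^2}{1+\sigma s^2},\qquad s=\eta h\,(k+\tfrac12). \tag{4.4}$$
Define $\gamma_k$, $\Theta_k$, and $\psi_k$ by
$$2\sqrt{g_kg_{k+1}}\sinh\gamma_k=1,\qquad \Theta_{k+1}-\Theta_k=\gamma_k,\qquad\Theta_{\bar k}=-\Theta_k,\qquad \psi_k=\sqrt{g_k}\,e^{-\Theta_k}.$$
Let $\Delta$ now denote the second difference on $\ell^2(\mathbb Z)$, and set
$$T=-\Delta+V,\qquad V_k=\frac{\sqrt{g_kg_{k+1}+1/4}+\sqrt{g_kg_{k-1}+1/4}}{g_k}-2 . \tag{4.5}$$
Substitution shows that $(\psi_k)$ and $(\psi_{\bar k})$ are positive solutions of $Tx=0$ with Wronskian one. Hence $T$ is positive definite, with bounded inverse
$$\Gamma=T^{-1},\qquad\Gamma_{ij}=\sqrt{g_ig_j}\,e^{-|\Theta_i-\Theta_j|}.$$
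Also $\|T\|\le5$ for small $h$, and $T$ commutes with the reflection $k\mapsto\bar k$.

With $e_k$ the unit vectors, put $o_k=e_k+e_{\bar k}$, $\phi_k=\psi_k+\psi_{\bar k}$, and $\tilde r_k=o_k/\phi_k$. Then $\tilde r_{-1}=\tilde r_0$, and
$$T\tilde r_k=\frac{\phi_{k+1}}{\phi_k}(\tilde r_k-\tilde r_{k+1})-\frac{\phi_{k-1}}{\phi_k}(\tilde r_{k-1}-\tilde r_k), \tag{4.6}$$
$$\langle\tilde r_i,\Gamma\tilde r_j\rangle=\frac{2\psi_j}{\phi_j}=\frac2{1+e^{2\Theta_j}},\qquad0\le i\le j. \tag{4.7}$$
Since $1/g_k\le8h\big(\sigma+(1+s^2)^{-1}\big)$, we have
$$0\le\Theta_j\le C/\eta+4Kmh^2j,\qquad j\ge0. \tag{4.8}$$

**Removing the low spectrum.** Fix smooth functions with $\chi_0^2+\chi_1^2+\chi_2^2=1$, supported in $(-\infty,2]$, $[1,19]$, and $[18,\infty)$, respectively. Set
$$\Lambda=\chi_0(T/h^2),\qquad\Psi=h\,T^{-1/2}\chi_1(T/h^2),\qquad\Phi=\chi_2(T/h^2),$$
so that $\Gamma=\Lambda\Gamma\Lambda+h^{-2}\Psi^2+\Phi\Gamma\Phi$. The next proposition says that, on the band, the first term can be absorbed into the other two. It is proved in Appendix A.

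**Proposition 4.3.** *There are a bounded symmetric operator $W$ and a positive diagonal operator $U$, bounded with bounded inverse, such that:*

1. *$\|WT\|\le1/2$ and $\|T^{1/2}(WT-TW)\|\le C\eta h$;*
2. *$\|UF(T/h^2)U^{-1}-F(T/h^2)\|\le C_F\,\eta$ for each $F\in C_c^\infty(\mathbb R)$, with $C_F$ depending only on $F$;*
3. *the operator $G=\Phi(\Gamma+W)\Phi+\Psi U^2\Psi$ satisfies $\langle o_i,Go_j\rangle=\langle o_i,\Gamma o_j\rangle$ for $i,j\ge0$ with $|i-j|\le m+1$.*

*Proof of Theorem 4.2.* Let $\mathcal H_1$ be the closure of the range of $\Phi$, with inner product $\langle x,(\Gamma+W)y\rangle$. Let $\mathcal H_2$ be the closure of the range of $\Psi$, with inner product $\langle Ux,Uy\rangle$. Both subspaces are invariant under $T$. On $\mathcal H_1\oplus\mathcal H_2$ define
$$A=T\oplus T,\qquad r_j=(\Phi\tilde r_j,\Psi\tilde r_j).$$
We verify (2.2) on each summand, with adjoints taken in the new inner product.

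The norm of the symmetric operator $T^{1/2}WT^{1/2}$ is the spectral radius of $WT$. Hence $\frac12\Gamma\preceq\Gamma+W\preceq\frac32\Gamma$. For $x\in\mathcal H_1$,
$$\tfrac12\|x\|^2\le\langle x,(\Gamma+W)Tx\rangle\le\tfrac32\|x\|^2,\qquad\tfrac15\|x\|^2\le\langle x,\Gamma x\rangle\le h^{-2}\|x\|^2 .$$
So the Rayleigh quotients of $A$ on $\mathcal H_1$ lie in $[h^2/3,15]$. The bilinear form of $A-A^T$ is
$$\langle y,(WT-TW)x\rangle,$$
whose modulus is at most $C\eta h\|\Gamma^{1/2}y\|\,\|x\|$. This gives $\|(A-A^T)x\|\le C\eta h\|x\|_A$ on $\mathcal H_1$.

On $\mathcal H_2$ we have $T=h^2\big(\frac12I+F(T/h^2)\big)$, where $F\in C_c^\infty(\mathbb R)$ is nonnegative and $F(z)=z-\frac12$ on $[1,19]$. By item 2, the Rayleigh quotients lie in $[h^2/3,Ch^2]$ and $\|A-A^T\|\le C\eta h^2$. Thus the same bounds hold on $\mathcal H_2$.

Choose $h^2=45/\kappa$ and $\eta=c\varepsilon$ with $c$ small. The hypothesis on $\kappa$ gives $m^2h^2\le\eta$, and $A$ satisfies (2.2) with $\mu=h^2/3$ and $L=15$.

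The vectors $r_j$ satisfy (4.6) with $A$ in place of $T$. By item 3, their inner products are given by (4.7) whenever $j-i\le m+1$. Lemma 2.1 shows that they are the residuals of TGCR($m$). Since $\|r_j\|/\|r_0\|\ge e^{-\Theta_j}$, the estimate (4.8) gives (4.3).

Finally, compress $A$ to the span of $r_0,\dots,r_k$. This preserves (2.2) and the hypotheses of Lemma 2.1, and yields a real matrix. Scaling gives any prescribed $\mu$. ∎

Let $N_m(\kappa,\varepsilon,\tau)$ be the worst-case number of steps that TGCR($m$) needs on $\mathcal A(\mu,\kappa\mu,\varepsilon)$. Combining Theorems 4.1 and 4.2 with (2.3) and Proposition 2.2 gives the following dichotomy.

**Corollary 4.4.** *Let $0<\varepsilon\le1$, $0<\tau\le1/2$, and $\kappa\ge Cm^2/\varepsilon$. Then*
$$N_1(\kappa,\varepsilon,\tau)\asymp\begin{cases}\sqrt\kappa\,\log(1/\tau)&\text{if }\ \varepsilon\log(1/\tau)\le c,\\[2pt] \kappa\,\log(1/\tau)&\text{if }\ \varepsilon\log(1/\tau)\ge C.\end{cases}$$
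*In the second case, $c\,(\kappa/m)\log(1/\tau)\le N_m(\kappa,\varepsilon,\tau)\le C\kappa\log(1/\tau)$.*

For any fixed asymmetry $\varepsilon>0$ there is therefore a fixed tolerance at which the one-step bound (2.3) has the right order for every fixed window. At that tolerance full GCR needs only $O(\sqrt\kappa)$ steps. The same matrices defeat other truncations.

**Corollary 4.5.** *For $m\ge2$, the bound (4.3) also holds for the incomplete orthogonalization method IOM($m$) [20] and for DQGMRES($m$) [21]. It holds as well for the MINRES recurrences [19] applied unchanged to $A$.*

*Proof.* Put $u_j=r_j/\|r_j\|^2$, $u_{-1}=0$, and $q_j=u_j-u_{j-1}$. By (4.7), the corresponding model vectors are mutually orthogonal in the $\Gamma$ inner product, in which $T$ is self-adjoint. Up to scaling, they are the Lanczos vectors of the model. The $q_j$ obey the same three-term recurrence and have the same inner products for $|i-j|\le m$. All three methods therefore compute the tridiagonal matrix of the model. DQGMRES($m$) and MINRES produce the residuals $r_j$. The IOM($m$) residual is a multiple of $q_j$ whose norm is that of the model's Galerkin residual, and this is at least $\|r_j\|$. ∎

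### 4.3. Global convergence of the restarted method

We return to (1.1) and make two assumptions, in which $\varepsilon$ need not be small.

**Assumption 1:** $J(x)\in\mathcal A(\mu,L,\varepsilon)$ for all $x$.

**Assumption 2:** $\|(J(x)-J(y))u\|\le\varepsilon\sqrt\mu\,\|u\|_{J(y)}$ for all $x,y,u$.

Both hold, with a mesh-independent $\varepsilon$, for the discretized convection–diffusion operator of Section 2.2 plus a nondecreasing $C^1$ reaction term with bounded derivative.

**Theorem 4.6.** *Let Assumptions 1 and 2 hold, and suppose that $\nu:=1+\lambda/\mu\ge(200\varepsilon)^2$. From every $x_0$, Algorithm 1 decreases $\|f(x_j)\|$ monotonically and stops after at most*
$$C\sqrt{\nu(\kappa+\nu)}\,\log(1/\tau)$$
*function evaluations and Jacobian–vector products.*

For $\varepsilon\le\sqrt\kappa$ and $\nu\asymp1+\varepsilon^2$, this is $O((1+\varepsilon)\sqrt\kappa\log(1/\tau))$. By Proposition 2.2, no Krylov method has a better order even on linear problems. For $\varepsilon\le1/200$ one can take $\lambda=0$, and no problem constant is needed.

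*Proof.* The matrix $A_j$ lies in $\mathcal A(\mu+\lambda,L+\lambda,1/200)$. By Theorem 4.1, each execution of Line 5 takes at most $12\sqrt{(\kappa+\nu)/\nu}$ steps. It remains to show that Lines 3 and 5 are executed $O(\nu t)$ times.

At any execution of Line 3 put $E=\|v\|^2+\lambda\langle d,v\rangle$. Since $v=\int_0^1J(x_j+sd)\,d\,ds$, we have $\mu\|d\|^2\le\langle d,v\rangle\le\|v\|^2/\mu$. With Assumption 2 and Jensen's inequality, this gives, for every $x$,
$$\|J(x)d-v\|\le\varepsilon\sqrt{\mu\langle d,v\rangle}\le\frac{\sqrt E}{200},\qquad\|v+\lambda d\|^2\le\nu E. \tag{4.9}$$
Let $z=J(x_j)d-v$. Then $r_j=\rho+z+v+\lambda d$, and so
$$\|r_j\|\le\|\rho\|+\big(\tfrac1{200}+\sqrt\nu\big)\sqrt E . \tag{4.10}$$

If the test in Line 4 succeeds, then $r_{j+1}=\rho+z+\lambda d$, and (4.9) and (4.10) yield
$$D_j:=\|r_j\|^2-\|r_{j+1}\|^2=\|v\|^2+2\lambda\langle d,v\rangle+2\langle\rho+z,v\rangle\ge\frac E2\ge\frac{\|r_j\|^2}{4\nu}.$$
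Hence there are at most $1+8\nu t$ outer steps. The first value of $\rho$ in the next outer step is $\rho+z-J(x_{j+1})d$, whose norm is at most $2\sqrt{D_j}$.

If the test fails, (4.10) gives $\|r_j\|\le10\sqrt\nu\,\|\rho\|$. Let $n_j$ be the number of executions of Line 5 in outer step $j$. Each one at least halves $\|\rho\|$. Thus $n_0\le1+\log_4(100\nu)$, and for each later step that is performed,
$$n_{j+1}\le1+\log_4\Big(1+\frac{400\nu D_j}{\|r_{j+1}\|^2}\Big)\le C+C\nu\log\frac{\|r_j\|}{\|r_{j+1}\|}.$$
The last inequality uses $1+\nu s\le(1+s)^\nu$ for $s\ge0$. The logarithms sum to at most $t$, so $\sum_jn_j\le C\nu t$. ∎

## 5. Concluding remarks

In the worst case, TGCR(1) exploits near symmetry for a number of digits of order $1/\varepsilon$, whatever the condition number. No fixed window extends this range, whereas restarting on residual reduction removes the limit.

The slow matrices of Theorem 4.2 belong to the same class as convection–diffusion matrices, but we do not claim that a particular discretization attains the bound. The constants have not been optimized. Theorem 4.1 is proved only for $m=1$, and it remains open whether larger windows always keep the accelerated rate before the threshold.

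## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020.

[2] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[3] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973).

[4] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16 (1972).

[5] M. Dimassi and J. Sjöstrand, *Spectral Asymptotics in the Semi-Classical Limit*, Cambridge University Press, 1999.

[6] A. Drăgănescu and F. Spînu, *Sharp estimates for the convergence rate of Orthomin(k) for a class of linear systems*, arXiv:1109.2669, 2011.

[7] M. Eiermann, *Fields of values and iterative methods*, Linear Algebra Appl., 180 (1993).

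[8] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983).

[9] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984).

[10] F. Germinet and A. Klein, *Operator kernel estimates for functions of generalized Schrödinger operators*, Proc. Amer. Math. Soc., 131 (2003).

[11] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[12] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

[13] H. He, Z. Tang, S. Zhao, Y. Saad, and Y. Xi, *nlTGCR: a class of nonlinear acceleration procedures based on conjugate residuals*, arXiv:2306.00325, 2023.

[14] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998).

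[15] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007).

[16] J. Lee, E. K. Ryu, and C. Yun, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105, 2026.

[17] H. Lin, J. Mairal, and Z. Harchaoui, *Catalyst acceleration for first-order convex optimization: from theory to practice*, J. Mach. Learn. Res., 18 (2018).

[18] T. A. Manteuffel, *The Tchebychev iteration for nonsymmetric linear systems*, Numer. Math., 28 (1977).

[19] C. C. Paige and M. A. Saunders, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975).

[20] Y. Saad, *Krylov subspace methods for solving large unsymmetric linear systems*, Math. Comp., 37 (1981).

[21] Y. Saad and K. Wu, *DQGMRES: a direct quasi-minimal residual algorithm based on incomplete orthogonalization*, Numer. Linear Algebra Appl., 3 (1996).

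[22] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999).

[23] N. Spillane, *Hermitian preconditioning for a class of non-Hermitian linear systems*, arXiv:2304.03546, 2023.

[24] P. K. W. Vinsome, *Orthomin, an iterative method for solving sparse sets of simultaneous linear equations*, Fourth SPE Symposium on Reservoir Simulation, 1976.

[25] F. Wei, C. Bao, Y. Liu, and G. Yang, *Convergence analysis for restarted Anderson mixing and beyond*, arXiv:2307.02062, 2023.

[26] T. Werner, N. Wan, and A. Międlar, *nlKrylov: a unified framework for nonlinear GCR-type Krylov subspace methods*, arXiv:2511.14713, 2025.

## Appendix A: Proof of Proposition 4.3

The term $\Lambda\Gamma\Lambda$ is replaced in three stages. The weight $U$ approximately reproduces its diagonal. A banded matrix $W_1$ reproduces the variation across the band. A small matrix $W_2$, found by a contraction argument, makes the agreement exact. All constants are independent of $h,\eta,m$, and $\sigma$.

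### A.1. Kernel estimates

Sequences are identified with diagonal matrices. Let $\nabla^\alpha$ denote forward differences of order $|\alpha|$ in the indices of a sequence or matrix, and let $(\partial Y)_{ij}=Y_{i+1,j+1}-Y_{ij}$. We write
$$Y\prec a\qquad\text{if}\qquad|\nabla^\alpha Y|\le C_\alpha h^{|\alpha|}a\ \text{ entrywise, for every }\alpha.$$
Put $w_{ij}=1+h|i-j|$, $\ell=1/(\eta h)$, and $\omega_k=(8hg_k)^{-1/2}$. Since $(1+s^2)^{-1/2}\le\omega_k\le1$, differentiation of (4.4) gives
$$|\nabla^ag_k|\le C_a(\eta h\omega_k)^ag_k,\qquad g_i\le Cg_jw_{ij}^2 . \tag{A.1}$$
The first bound also holds with $g$ replaced by $\gamma$ or by a fixed power of $g$. By (4.5),
$$V=\frac{\Delta\sqrt g}{\sqrt g}+\frac{1+O(h)}{4g^2},$$
where the factor $1+O(h)$ is a smooth function of $g_{k\pm1}/g_k$ and $g_k^{-2}$. Consequently
$$V\prec h^2,\qquad\nabla V\prec\eta h^2/g,\qquad-\tfrac12h^2\le V\le17h^2,\qquad V_k\ge2h^2\ \text{ for }|k|\le\ell. \tag{A.2}$$

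The next lemma is a discrete form of standard semiclassical estimates [3, 5, 10].

**Lemma A.1.** *Let $F$ be smooth and vanish for large arguments, and put $P=F(T/h^2)$. For every $N$, with constants depending on $F$ and $N$:*

1. *$P\prec h\,w_{ij}^{-N}$;*
2. *$\partial P\prec\eta h\,g_j^{-1}w_{ij}^{-N}$;*
3. *if $F=0$ on $[2,\infty)$, then $P\prec\eta h\,w_{ij}^{-N}$ for $|j|\le\ell$.*

*Moreover, $n_k:=(\Psi^2)_{kk}\ge ch$.*

*Proof.* Fix $j$. Let $X$ be multiplication by $h(k-j)$, and put $\mathcal R=h^2(T+h^2)^{-1}$. For complex $|z|\le1/4$, the real part of $e^{zX}(T+h^2)e^{-zX}$ is at least $h^2/4$. Hence $e^{zX}\mathcal Re^{-zX}$ is analytic and uniformly bounded there, and the iterated commutators of $X$ with $\mathcal R$ are bounded.

For integers $a,N$, let $H^{a,N}$ have the norm $\|w_{\cdot j}^N(1-h^{-2}\Delta)^ax\|$. By the commutator bounds, $\mathcal R$ is bounded on $H^{0,N}$. Since $V\prec h^2$, the resolvent identity then shows that $\mathcal R$ is an isomorphism from $H^{a,N}$ to $H^{a+1,N}$, with uniform bounds. By Duhamel's formula, $e^{\mathrm i\theta\mathcal R}$ has norm at most $C(1+|\theta|)^{|N|}$ on $H^{0,N}$. It commutes with $\mathcal R$, so the same holds on $H^{a,N}$. Fourier inversion shows that smooth functions of $\mathcal R$ are bounded on all these spaces.

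For every $p$ we can write $P=\mathcal R^pF_p(\mathcal R)$ with $F_p$ smooth. Thus $P$ maps $H^{-a,N}$ boundedly to $H^{a,N}$. For $a>\alpha$, the Sobolev inequality and its dual give
$$|\nabla^\alpha x_i|\le Ch^{\alpha+1/2}w_{ij}^{-N}\|x\|_{H^{a,N}},\qquad\|\nabla^\alpha e_j\|_{H^{-a,N}}\le Ch^{\alpha+1/2}.$$
This proves item 1.

Now let $\tilde V\prec h^2$ satisfy $\tilde V\ge-h^2/2$ and $V-\tilde V\prec\beta h^2w_{\cdot j}^2$. Then $\mathcal R-\tilde{\mathcal R}=h^{-2}\mathcal R(\tilde V-V)\tilde{\mathcal R}$ has norm $O(\beta)$ from $H^{a,N+2}$ to $H^{a+1,N}$. Duhamel's formula and the preceding argument give $P-\tilde P\prec\beta h\,w_{ij}^{-N}$ in column $j$.

Taking $\tilde V_k=V_{k+1}$ and $\beta=\eta/g_j$ proves item 2. Taking the constant potential $\tilde V=V_j$ and $\beta=\eta$ proves item 3, because then $\tilde P=0$. For a constant potential in $[-h^2/2,17h^2]$, the frequencies at which the symbol of $\tilde T/h^2$ lies in $[17,18]$ have measure at least $ch$. Since $\chi_1^2=1$ there, the same comparison gives $n_j\ge ch-C\eta h$. ∎

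### A.2. The weight

For a matrix $Y$, put $Y^\sharp_{ij}=\langle o_i,Yo_j\rangle$ for all $i,j\in\mathbb Z$. This matrix is invariant under reflection of either index. The operation $\sharp$ commutes with left and right multiplication by functions of $T$. Let
$$\Omega=\{(i,j):\ i,j\ge-2/h,\ |i-j|\le2/h\}.$$
Let $\zeta_k\in[0,1]$ be a fixed smooth function of $k/\ell$, equal to $0$ for $k\le\ell/4$ and to $1$ for $k\ge\ell/2$. Set
$$Y=\zeta\Gamma^\sharp\zeta,\qquad E=\Lambda Y\Lambda\succeq0 .$$

For $i,j\ge0$ we have
$$\Gamma^\sharp_{ij}=2\sqrt{g_ig_j}\,\big(e^{-|\Theta_i-\Theta_j|}+e^{-\Theta_i-\Theta_j}\big).$$
Under $\partial$, the first exponent changes by $\pm(\gamma_i-\gamma_j)$ and the second by $-\gamma_i-\gamma_j$. Also $\gamma_k\le Ch\omega_k^2$, and the second exponential is at most $e^{-c/\eta}\le C\eta^2$ on the support of $Y$. Thus (A.1) gives, for some fixed $N_0$,
$$|\partial^aY_{ij}|\le C(\eta h\omega_j)^ag_jw_{ij}^{N_0},\qquad a=0,1,2.$$
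Apply the product rule for $\partial$ to $E$. By Lemma A.1, a term of $\partial E$ in which $\partial$ falls on $\Lambda$ is $\prec\eta$. Since $\omega^2g=1/(8h)$, we obtain on $\Omega$
$$E\prec g,\qquad\partial E\prec\eta hg,\qquad\partial^2E\prec\eta h. \tag{A.3}$$

Define
$$b_k=\zeta_kE_{kk}/n_k\ge0,\qquad U=(h^{-2}+b)^{1/2},\qquad M=E-\Psi b\Psi .$$
Since $ch\le n\prec h$ and $\nabla n\prec\eta h/g$, (A.3) implies
$$b\prec g/h,\qquad\nabla b\prec\eta g,\qquad\nabla^2b\prec\eta. \tag{A.4}$$

**Lemma A.2.** *On $\Omega$:*

1. *$M\prec g$ and $\partial M\prec\eta hg$;*
2. *$M\prec\eta/h$ where $j\le3\ell/4$;*
3. *the diagonal satisfies $M_{kk}\prec\eta/h$;*
4. *$(\Lambda\Gamma\Lambda-\Psi b\Psi)^\sharp-M\prec\eta/h$.*

*Proof.* Item 1 follows from (A.3), (A.4), and Lemma A.1. For the other items we use that
$$g_p(hp)^{-3}\le C\eta/h\qquad\text{for }p\ge\ell/4 . \tag{A.5}$$

For $j\le\ell$, item 3 of Lemma A.1 shows that both $E$ and $\Lambda\Gamma^\sharp\Lambda$ are $\prec\eta/h$. Hence $b_p\prec\eta/h^2$ for $p\le\ell$. Indices $p>\ell$ are at distance at least $p/4$ from any $j\le3\ell/4$. Kernel decay and (A.5) now give item 2.

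For $j\ge\ell$, every nonzero term of $\Lambda(\Gamma^\sharp-Y)\Lambda$ contains an entry of $\Lambda$ at distance at least $j/3$ from the diagonal. Similarly, every term of $(\Psi b\Psi)^\sharp-\Psi b\Psi$ involving $b_p$ contains an entry of $\Psi$ at distance at least $p/2$ from the diagonal. By decay and (A.5), both differences are $\prec\eta/h$. This proves item 4.

Finally, $M_{kk}=(1-\zeta_k)E_{kk}-\sum_p\Psi_{kp}^2(b_p-b_k)$. The first term is $\prec\eta/h$. The sum equals
$$\sum_{p\ge1}\Big[\Psi_{k,k+p}^2\,(b_{k+p}-2b_k+b_{k-p})+(\Psi_{k-p,k}^2-\Psi_{k,k+p}^2)(b_{k-p}-b_k)\Big].$$
The two squared entries in the second product lie on the same diagonal, $p$ steps apart. By (A.4) and items 1 and 2 of Lemma A.1, the summand is $\prec\eta(hp)^2(1+hp)^{-N}$ for every $N$. Summation gives item 3. ∎

We can now verify item 2 of Proposition 4.3. We have
$$\Gamma-\Lambda\Gamma\Lambda\preceq2(T+h^2)^{-1}\preceq2(-\Delta+h^2/2)^{-1},$$
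and the last matrix has entries $O(1/h)$. The proof above showed that $E-\Lambda\Gamma^\sharp\Lambda\prec\eta/h$ on $\Omega$. Hence $E_{kk}\ge2g_k-C/h$ for $k\ge0$. It follows that $U_k^2\asymp g_k/h$ for $k\ge0$, while $U_k=1/h$ for $k<0$. By (A.1) and (A.4),
$$|U_i/U_j-1|\le C\eta\,w_{ij}^2 .$$
Lemma A.1 and the Schur test give item 2.

### A.3. The correction

Fix a smooth even function $\vartheta$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
$$\tilde M_{ij}=M_{ij}-\tfrac12(M_{ii}+M_{jj}),\qquad(W_1)_{ij}=\vartheta\Big(\frac{i-j}{m+1}\Big)\,\zeta_i\zeta_j\tilde M_{ij}.$$
For $i\le j$, the number $-2\tilde M_{ij}$ is the sum of the mixed second differences of $M$ over $[i,j)^2$. Since $gh^2\le1/(8Km)$ and $mh\le1$, item 1 of Lemma A.2 gives
$$|\nabla^\alpha W_1|\le C_\alpha K^{-1}m^{1-|\alpha|},$$
with an additional factor $\eta h$ for $\partial W_1$. The bandwidth is $O(m)$, so in operator norm
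$$\|\nabla^\alpha W_1\|\le C_\alpha K^{-1}m^{2-|\alpha|},\qquad\|\nabla^\alpha\partial W_1\|\le C_\alpha\,\eta h\,m^{2-|\alpha|}. \tag{A.6}$$

Let $P=I-\Phi$, to which Lemma A.1 applies, and define
$$\mathcal L(Z)=Z-\Phi Z\Phi=PZ+ZP-PZP.$$
Each of the $O(m)$ nonzero diagonals of $W_1$ is a sequence $\prec m$. Writing $(PW_1)_{ij}=\sum_pP_{i,j+p}(W_1)_{j+p,j}$, we find that $\mathcal L(W_1)\prec m^2h\le\eta/h$ everywhere. Moreover, items 2 and 3 of Lemma A.2 give, on $\Omega$,
$$M_{ij}-\zeta_i\zeta_j\tilde M_{ij}=\tfrac12(M_{ii}+M_{jj})+(1-\zeta_i\zeta_j)\tilde M_{ij}\prec\eta/h .$$
Together with item 4, this shows that
$$Q:=\tfrac14\big(\Lambda\Gamma\Lambda-\Psi b\Psi-\zeta\tilde M\zeta+\mathcal L(W_1)\big)^\sharp\prec\eta/h \tag{A.7}$$
on $\Omega$, and hence on its reflections.

Let $R=c_0/h$, with $c_0$ a small absolute constant. For small $\eta_0$ we have $R\ge m+1$. Define
$$S_{ij}=1-\Big(1-\vartheta\Big(\frac{i-j}R\Big)\Big)\Big(1-\vartheta\Big(\frac{i-\bar j}R\Big)\Big).$$
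Consider the symmetric matrices that are invariant under reflection of either index and vanish where $S$ does, with the norm
$$\|Z\|_*=\max_{|\alpha|\le3}R^{|\alpha|}\sup_{i,j}|\nabla^\alpha Z_{ij}|.$$
Each row and column of such a matrix has $O(R)$ nonzero entries. Item 1 of Lemma A.1 therefore gives
$$\|S\circ\mathcal L(Z)\|_*\le ChR\,\|Z\|_*,$$
where $\circ$ is the entrywise product. Fix $c_0$ so that $ChR\le1/2$. By (A.7), the equation
$$W_2=S\circ\big(Q+\mathcal L(W_2)\big)$$
has a solution in this space with $\|W_2\|_*\le C\eta/h$. By the Schur test,
$$\|\nabla^\alpha W_2\|\le C\eta\,h^{|\alpha|-2},\qquad|\alpha|\le3. \tag{A.8}$$

Set $W=W_1+W_2$. Then
$$G-\Gamma=-\Lambda\Gamma\Lambda+\Psi b\Psi+W-\mathcal L(W).$$
For $i,j\ge0$ with $|i-j|\le m+1$, we have $S_{ij}=1$ and $(W_1^\sharp)_{ij}=(\zeta\tilde M\zeta)^\sharp_{ij}$. Since $W_2^\sharp=4W_2$, on these entries
$$(G-\Gamma)^\sharp=4\big(W_2-\mathcal L(W_2)-Q\big)=0 .$$
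This is item 3 of Proposition 4.3.

It remains to prove item 1. By (A.2), (A.6), and (A.8), $\|WT\|\le C/K+C\eta$. This is at most $1/2$ once $K$ is large and $\eta_0$ is small. For the commutator we use
$$\|T^{1/2}x\|^2\le\|\nabla x\|^2+17h^2\|x\|^2 .$$
By (A.8), both $\|T^{1/2}W_2T\|$ and $\|T^{3/2}W_2\|$ are at most $C\eta h$. For $W_1$, we have
$$(W_1\Delta-\Delta W_1)_{ij}=(\partial W_1)_{i-1,j}-(\partial W_1)_{i,j-1},\qquad(W_1V-VW_1)_{ij}=(W_1)_{ij}(V_j-V_i).$$
After multiplication by $T^{1/2}$, the first matrix has norm at most $C\eta h$ by (A.6). The second has norm at most $C\eta h^3m^2\le C\eta h$, by (A.6) and $|\nabla V|\le C\eta h^3$. This completes the proof of Proposition 4.3. ∎
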